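# A short proof of the convergence of a hybrid extragradient method for generalized equilibrium problems and fixed points of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Peng's strong convergence theorem for a hybrid extragradient method in Hilbert spaces. The method seeks a common solution, assumed to exist, of three problems: a monotone equilibrium problem with an inverse-strongly monotone perturbation, a variational inequality for a monotone $k$-Lipschitz mapping, and the fixed point problem for a sequence of nonexpansive mappings satisfying an asymptotic invariance condition. The proof rests on one descent inequality and one lemma on weak limits. It also allows the upper bound $1/(4k)$ on the step sizes to be raised to $1/k$, and the restriction $\gamma_n>3/4$ on the relaxation parameters to be dropped, while the other hypotheses are kept. Peng's weak convergence theorem follows from the same estimates.

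**Keywords:** Generalized equilibrium problem, Variational inequality, Extragradient method, Hybrid method, Minty's lemma, Strong convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the generalized equilibrium problem asks for a point $w\in C$ with

$$F(w,y)+\langle Bw,y-w\rangle\ge 0\qquad\text{for all }y\in C. \tag{1.1}$$

We write $GEP(F,B)$ for its solution set. The case $B=0$ is the equilibrium problem of Blum and Oettli [1]. The case $F=0$ is a variational inequality, and we put $VI(C,A)=GEP(0,A)$. The fixed point set of a mapping $S$ is denoted by $\operatorname{Fix}(S)$.

Korpelevich [2] devised the extragradient method for monotone Lipschitz variational inequalities. The hybrid method, which forces strong convergence by projecting the starting point onto outer approximations of the solution set, goes back to Haugazeau [3]. It was developed by Solodov and Svaiter [4], Bauschke and Combettes [5], and Nakajo and Takahashi [6]. Nadezhkina and Takahashi [7] combined the two methods. Ceng, Hadjisavvas and Wong [8] relaxed the first extragradient step, and Peng and Yao [9] added an equilibrium step to the method of [7]. Peng [10, Theorem 3.1] proved strong convergence of a scheme that has both features and treats infinitely many nonexpansive mappings; see also Peng and Wong [11].

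The proof in [10] obtains the vanishing of the residuals through several successive estimates, including a separate one for $B$. It then identifies a weak limit by three different arguments: a convexity argument for (1.1), Opial's property for the fixed points, and Rockafellar's maximal monotonicity theorem for the variational inequality. Finally it uses the Kadec–Klee property to pass to strong convergence. Can one estimate control the residuals, and one argument identify the limit?

We show that they can. The simplifications are the following.

1. The relaxed extragradient step is compared with the unrelaxed projection $v_n=P_C(u_n-\lambda_nAu_n)$, and not with the relaxed point $y_n$. The relaxation then contributes a single extra term, which monotonicity bounds at once. This is also why the restrictions involving $1/(4k)$ and $3/4$ disappear.
2. The equilibrium step is estimated directly from its definition. Its residual enters the same inequality, (3.6) below, and no contraction property of resolvents is needed.
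3. All three problems have the form (1.1), so one lemma identifies the weak limit.
4. One weak cluster point suffices: the inequality defining the set $Q_n$ gives norm convergence of the whole sequence to it.

The tools are classical. Lemma 2.1 is Minty's argument [12] in the bifunction form of [1], and its application to $I-S$ is the monotonicity proof of Browder's demiclosedness principle. Malitsky and Semenov [13] use Minty's lemma in the same way for a hybrid method with a single variational inequality. Adding two projection inequalities is the usual analysis of the unrelaxed extragradient step (see [14]), estimate (3.2) is the usual forward–backward estimate, and the handling of $Q_n$ follows [3–6]. Our contribution is the treatment of the relaxed step and the resulting arrangement of the proof. No result of [10] is used.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. A mapping $M:C\to H$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if this inner product is always at least $\alpha\|Mx-My\|^2$. In that case it is monotone and $(1/\alpha)$-Lipschitz. If $S:C\to C$ is *nonexpansive*, that is, $1$-Lipschitz, then $I-S$ is monotone and Lipschitz.

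The metric projection $P_C$ is nonexpansive, and $w=P_Ch$ satisfies

$$\langle h-w,w-z\rangle\ge0\qquad(z\in C). \tag{2.1}$$

Together with the identity

$$2\langle u-w,w-z\rangle=\|u-z\|^2-\|u-w\|^2-\|w-z\|^2, \tag{2.2}$$

this shows that, for $u,g\in H$ and $w=P_C(u-g)$,

$$\|w-z\|^2\le\|u-z\|^2-\|u-w\|^2+2\langle g,z-w\rangle\qquad(z\in C). \tag{2.3}$$

The same holds with any nonempty closed convex set in place of $C$.

We impose the standard conditions on $F$. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{\tau\downarrow0}F(x+\tau(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous, and hence weakly lower semicontinuous.

**Lemma 2.1.** *Suppose that $F$ satisfies (A1)–(A4) and that $M:C\to H$ is monotone and continuous.*

(a) *A point $w\in C$ lies in $GEP(F,M)$ if and only if $F(y,w)\le\langle My,y-w\rangle$ for all $y\in C$. In particular, $GEP(F,M)$ is closed and convex.*

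(b) *If $w_n\in C$, $w_n\rightharpoonup w$, $\eta_n\to0$ and*
$$F(w_n,y)+\langle Mw_n+\eta_n,y-w_n\rangle\ge0\qquad(y\in C),$$
*then $w\in GEP(F,M)$.*

**Proof.** Under the hypotheses of (b), we have $w\in C$, and (A2) and the monotonicity of $M$ give
$$F(y,w_n)\le\langle My+\eta_n,y-w_n\rangle.$$
By (A4), $F(y,w)\le\langle My,y-w\rangle$ for all $y\in C$. Taking $w_n=w$ and $\eta_n=0$ proves necessity in (a).

It remains to prove sufficiency in (a), which also completes (b). For $y\in C$ and $0<\tau<1$, put $y_\tau=w+\tau(y-w)$. Then
$$0=F(y_\tau,y_\tau)\le\tau F(y_\tau,y)+(1-\tau)F(y_\tau,w)\le\tau\big[F(y_\tau,y)+(1-\tau)\langle My_\tau,y-w\rangle\big].$$
Divide by $\tau$, let $\tau\downarrow0$ and use (A3). ∎

The next fact is well known [1, 15]. It serves only to show that the iteration can be carried out, and we include a proof for completeness.

**Lemma 2.2.** *If $F$ satisfies (A1)–(A4), $h\in H$ and $r>0$, then exactly one $u\in C$ satisfies $F(u,y)+\frac1r\langle u-h,y-u\rangle\ge0$ for all $y\in C$.*

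**Proof.** Put $\varphi(z)=\|z-h\|^2/(2r)$ and $G(y,z)=F(y,z)+\varphi(z)-\varphi(y)$. The sets $K_y=\{z\in C:G(y,z)\le0\}$ are closed and convex. They are bounded because $F(y,\cdot)$ has a continuous affine minorant, so they are weakly compact.

Given $y_1,\dots,y_m\in C$, (A2) yields $\sum_{i,j}\mu_i\mu_jG(y_i,y_j)\le0$ for every probability vector $\mu$. By von Neumann's minimax theorem for matrices, some probability vector $\nu$ satisfies $\sum_j\nu_jG(y_i,y_j)\le0$ for all $i$. By convexity, $\sum_j\nu_jy_j\in\bigcap_iK_{y_i}$. Hence some $u$ belongs to every $K_y$, and
$$F(y,u)\le\varphi(y)-\varphi(u)\le\tfrac1r\langle y-h,y-u\rangle\qquad(y\in C).$$
Now apply Lemma 2.1(a) with $My=(y-h)/r$. If $u'$ is another solution, adding the two defining inequalities gives $\|u-u'\|^2\le0$. ∎

## 3. The main results

We begin with the strong convergence theorem. Theorem 3.1 of [10] is the case in which $b<1/(4k)$ and $\gamma_n>3/4$ for all $n$.

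**Theorem 3.1.** *Suppose that $F$ satisfies (A1)–(A4), that $A:C\to H$ is monotone and $k$-Lipschitz, and that $B:C\to H$ is $\alpha$-inverse-strongly monotone. Let $S_1,S_2,\dots:C\to C$ be nonexpansive, with*
$$\Omega=\bigcap_{i\ge1}\operatorname{Fix}(S_i)\cap VI(C,A)\cap GEP(F,B)\ne\emptyset$$
*and*
$$\lim_{n\to\infty}\sup_{z\in K}\|S_nz-S_iS_nz\|=0\quad\text{for each $i$ and each bounded }K\subset C. \tag{$*$}$$
*Take $\lambda_n\in[a,b]\subset(0,1/k)$, $r_n\in[d,e]\subset(0,2\alpha)$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ such that*
$$\alpha_n+\beta_n\le1,\qquad\alpha_n\to0,\qquad\liminf_{n\to\infty}\beta_n>0,\qquad\gamma_n\to1.$$
*Starting from $x_1\in C$, define $u_n\in C$, $y_n$, $z_n$ and $x_{n+1}$ by*

$$\begin{cases}
F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in C),\\
y_n=(1-\gamma_n)u_n+\gamma_nP_C(u_n-\lambda_nAu_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nS_nP_C(u_n-\lambda_nAy_n),\\
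C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+(3-3\gamma_n+\alpha_n)b^2\|Au_n\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_1.
\end{cases}\tag{3.1}$$

*Then the iteration is well defined, and $x_n$, $u_n$, $y_n$, $z_n$ all converge in norm to $P_\Omega x_1$.*

**Proof.** The set $\Omega$ is closed and convex by Lemma 2.1(a) and the corresponding standard property of $\operatorname{Fix}(S_i)$. Given $x_n\in C$, Lemma 2.2 with $h=x_n-r_nBx_n$ determines $u_n$. Write
$$v_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\qquad s_n=S_nt_n,$$
$$D_n=\|x_n-u_n\|^2+\|u_n-v_n\|^2,\qquad\varepsilon_n=(3-3\gamma_n+\alpha_n)b^2\|Au_n\|^2,$$
and put $c=\min\{1-e/(2\alpha),\,1-b^2k^2\}>0$.

*Step 1: the descent inequality.* Fix $p\in\Omega$, and omit the index $n$ from $x,u,v,y,t,r,\lambda,\gamma$.

Test the inequality defining $u$ at $p$, and add $F(p,u)+\langle Bp,u-p\rangle\ge0$. By (A2),
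$$\tfrac1r\langle x-u,u-p\rangle\ge\langle Bx-Bp,u-p\rangle\ge\alpha\|Bx-Bp\|^2-\|Bx-Bp\|\,\|x-u\|\ge-\tfrac1{4\alpha}\|x-u\|^2.$$
By (2.2), it follows that
$$\|u-p\|^2\le\|x-p\|^2-c\|x-u\|^2. \tag{3.2}$$

For every $q\in C$ we have $\langle Aq,q-p\rangle\ge\langle Ap,q-p\rangle\ge0$. With $q=u$ this gives $\|v-p\|^2\le\|u-\lambda Au-p\|^2\le\|u-p\|^2+b^2\|Au\|^2$. Since $y$ lies between $u$ and $v$,
$$\|y-p\|^2\le\|x-p\|^2+b^2\|Au\|^2. \tag{3.3}$$

Next apply (2.3) to $t$, using $\langle Ay,y-p\rangle\ge0$, and then to $v$:
$$\begin{aligned}
\|t-p\|^2&\le\|u-p\|^2-\|u-t\|^2+2\lambda\langle Ay,y-t\rangle,\\
\|v-t\|^2&\le\|u-t\|^2-\|u-v\|^2+2\lambda\langle Au,t-v\rangle.
\end{aligned}$$
The sum of these inequalities is
$$\|t-p\|^2+\|v-t\|^2\le\|u-p\|^2-\|u-v\|^2+2\lambda\langle Ay-Au,v-t\rangle+2\lambda\langle Ay,y-v\rangle. \tag{3.4}$$
Since $u-y=\gamma(u-v)$, the Lipschitz property gives
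$$2\lambda\langle Ay-Au,v-t\rangle\le b^2k^2\|u-v\|^2+\|v-t\|^2,$$
and monotonicity gives $\langle Ay,u-v\rangle\le\langle Au,u-v\rangle$ (trivially so if $\gamma=0$). Also $\|u-v\|\le\lambda\|Au\|$, because $u=P_Cu$. Therefore
$$2\lambda\langle Ay,y-v\rangle=2\lambda(1-\gamma)\langle Ay,u-v\rangle\le2(1-\gamma)b^2\|Au\|^2.$$
Inserting these bounds and (3.2) into (3.4), we obtain
$$\|s_n-p\|^2\le\|t_n-p\|^2\le\|x_n-p\|^2-cD_n+2(1-\gamma_n)b^2\|Au_n\|^2. \tag{3.5}$$
By (3.3), (3.5) and the convexity of $\|\cdot\|^2$,
$$\|z_n-p\|^2\le\|x_n-p\|^2-c\beta_nD_n+\varepsilon_n. \tag{3.6}$$

*Step 2: the residuals vanish.* The sets $C_n$ and $Q_n$ are closed and convex, since each is cut out of $C$ by an affine inequality. By (3.6), $\Omega\subset C_n$. Also $Q_1=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and (2.1) gives $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$. Thus the iteration is well defined and $\Omega\subset Q_n$ for all $n$. By (2.2), the definition of $Q_n$ says that
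$$\|z-x_n\|^2+\|x_n-x_1\|^2\le\|z-x_1\|^2\qquad(z\in Q_n). \tag{3.7}$$
Taking $z=p$ and $z=x_{n+1}$, we see that $\|x_n-x_1\|$ is nondecreasing, that its limit $\ell$ satisfies
$$\ell\le\|p-x_1\|\qquad(p\in\Omega), \tag{3.8}$$
and that $x_{n+1}-x_n\to0$.

By (3.2), $\{u_n\}$ is bounded, and hence so is $\{Au_n\}$. Thus $\varepsilon_n\to0$, and $\{t_n\}$ is bounded by (3.5). Since $x_{n+1}\in C_n$, we get $z_n-x_{n+1}\to0$, and so $z_n-x_n\to0$. Now (3.6) yields
$$c\beta_nD_n\le\|x_n-p\|^2-\|z_n-p\|^2+\varepsilon_n\to0.$$
Hence $D_n\to0$, and in particular $y_n-x_n\to0$. Finally, $\beta_n(s_n-x_n)=z_n-x_n-\alpha_n(y_n-x_n)\to0$. We have shown that
$$u_n-x_n\to0,\qquad v_n-x_n\to0,\qquad s_n-x_n\to0. \tag{3.9}$$

*Step 3: weak cluster points lie in $\Omega$.* Let a subsequence of $\{x_n\}$ converge weakly to $w$. By (3.9), $u_n$, $v_n$ and $s_n$ converge weakly to $w$ along it. Apply Lemma 2.1(b) along this subsequence to each row of the table.

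| Bifunction | $M$ | $w_n$ | $\eta_n$ |
|---|---|---|---|
| $F$ | $B$ | $u_n$ | $Bx_n-Bu_n+(u_n-x_n)/r_n$ |
| $0$ | $A$ | $v_n$ | $Au_n-Av_n+(v_n-u_n)/\lambda_n$ |
| $0$ | $I-S_i$ | $s_n$ | $S_is_n-s_n$ |

The required inequality is the definition of $u_n$ in the first row, (2.1) in the second, and $0\ge0$ in the third. In the first two rows, $\eta_n\to0$ by (3.9), the Lipschitz property, and the bounds $r_n\ge d$ and $\lambda_n\ge a$. In the third, $\eta_n\to0$ by $(*)$ with $K=\{t_n:n\ge1\}$.

Consequently $w\in GEP(F,B)\cap VI(C,A)$, and $\langle w-S_iw,y-w\rangle\ge0$ for all $y\in C$ and all $i$. The choice $y=S_iw$ gives $S_iw=w$. So $w\in\Omega$.

*Step 4: strong convergence.* The bounded sequence $\{x_n\}$ has a weak cluster point $w$, and $\|w-x_1\|\le\ell$ by weak lower semicontinuity of the norm. Since $w\in\Omega$, (3.8) shows that $w=P_\Omega x_1$. Since $w\in Q_n$ for every $n$, (3.7) gives
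$$\|w-x_n\|^2\le\ell^2-\|x_n-x_1\|^2\to0.$$
By Step 2, $u_n$, $y_n$ and $z_n$ have the same limit. ∎

Steps 1 and 3 also prove the weak convergence theorem [10, Theorem 3.2], for which no detailed proof is given there. The argument with the projections $p_n$ below is standard; see Takahashi and Toyoda [16].

**Theorem 3.2.** *Let $F,A,B,S_i,\Omega,\lambda_n,r_n$ be as in Theorem 3.1, and let $\beta_n\in[\delta,\delta']\subset(0,1)$. Starting from $x_1\in C$, define $u_n$ by the first line of (3.1), and put*
$$y_n=P_C(u_n-\lambda_nAu_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)S_nP_C(u_n-\lambda_nAy_n).$$
*Then $P_\Omega x_n$ converges in norm to some $w\in\Omega$, and $x_n$, $u_n$, $y_n$ converge weakly to $w$.*

**Proof.** Keep the notation above, with $\gamma_n=1$ and so $y_n=v_n$. For $p\in\Omega$, (3.5) gives
$$\begin{aligned}
\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+(1-\beta_n)\|s_n-p\|^2-\beta_n(1-\beta_n)\|x_n-s_n\|^2\\
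&\le\|x_n-p\|^2-(1-\delta')\big(cD_n+\delta\|x_n-s_n\|^2\big).
\end{aligned}$$
Thus $\|x_n-p\|$ is nonincreasing, $\{t_n\}$ is bounded, and (3.9) holds. By Step 3, every weak cluster point $q$ of $\{x_n\}$ lies in $\Omega$.

Put $p_n=P_\Omega x_n$. For $m\ge n$, (2.3) for the set $\Omega$ with $g=0$ gives
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-\|x_m-p_m\|^2\le\|x_n-p_n\|^2-\|x_m-p_m\|^2.$$
So $\|x_n-p_n\|$ is nonincreasing and $\{p_n\}$ is Cauchy. Call its limit $w$. Passing to the limit in $\langle x_n-p_n,p_n-q\rangle\ge0$ along a subsequence converging weakly to $q$, we get $q=w$. Hence $x_n\rightharpoonup w$, and (3.9) finishes the proof. ∎

## 4. Applications

The special cases in [10, Section 4] arise by setting $A$, $B$ or $F$ equal to zero, or by taking $\gamma_n=1$ and $\alpha_n=0$. When $B=0$, any $r_n\ge d>0$ is allowed: (3.2) then holds with $c=1$, and the upper bound on $r_n$ is used nowhere else.

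Condition $(*)$ holds for Cesàro means, as observed in [10] on the basis of a theorem of Bruck [17]. In Hilbert space, a classical computation from nonlinear ergodic theory verifies it directly.

**Theorem 4.1.** *Let $F,A,B$ be as in Theorem 3.1, and let $T:C\to C$ be nonexpansive with $\Theta=\operatorname{Fix}(T)\cap VI(C,A)\cap GEP(F,B)\ne\emptyset$. Put $S_n=\frac1n\sum_{j=0}^{n-1}T^j$. Then, under their respective conditions on the parameters, Theorems 3.1 and 3.2 hold with $\Omega=\Theta$.*

**Proof.** Each $S_n$ is nonexpansive. Since $S_2=(I+T)/2$, we have $\bigcap_i\operatorname{Fix}(S_i)=\operatorname{Fix}(T)$. Take $p\in\operatorname{Fix}(T)$ and $z\in C$, and put $m=S_nz$. Because $m$ is the mean of the points $T^jz$, and $\|T^jz-Tm\|\le\|T^{j-1}z-m\|$ for $j\ge1$,
$$n\|m-Tm\|^2=\sum_{j=0}^{n-1}\big(\|T^jz-Tm\|^2-\|T^jz-m\|^2\big)\le\|z-Tm\|^2\le4\|z-p\|^2.$$
As $\|m-T^jm\|\le j\|m-Tm\|$, it follows that $\|S_nz-S_iS_nz\|\le2i\|z-p\|/\sqrt n$. This proves $(*)$. ∎
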